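\documentclass[11pt, a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage{setspace}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Aut}{Aut}

\begin{document}
\onehalfspacing

\title{Structural Entropy of Stochastic Block Models\\ by Vertex Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph with communities takes fewer bits to store if the names of the vertices inside each community are discarded.
Han, Guo, Zhou, Han, Bai and Zhang computed the entropy that remains in the Stochastic Block Model with two blocks of size $n/2$, when the inner edge probability $p$ and the cross edge probability $q$ satisfy $p,\,1-p,\,q\gg n^{-1}\ln n$.
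Their proof quotes an asymmetry theorem of Kim, Sudakov and Vu.

We give a short proof that quotes no result on random graphs.
Deleting one vertex yields a recursion for the expected number of automorphisms, and this recursion replaces the usual analysis of the cycles and supports of permutations.
Under the same condition on $p$, the proof allows every $q$ and gives an error $O(n^{-\alpha})$ for every fixed $\alpha>0$.
It also covers any fixed number of blocks of linear size whose inner probabilities satisfy that condition, and it corrects one term of the formula stated for unequal blocks.
\end{abstract}

\section{Introduction}
The entropy of a random variable $X$ with finitely many values is
\[
H(X)=-\sum_x \Pr(X=x)\log \Pr(X=x),
\]
where $\log$ has base 2 and $0\log 0=0$.
Up to one bit, it is the least expected length of a prefix code for $X$~\cite{CT}.
When $X$ is a network, one may wish to keep its shape and its division into communities, but not the names of its vertices.
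The basic question is then how many bits are saved by forgetting the names.
The standard setting for this question is the Stochastic Block Model (SBM)~\cite{HLL}, in which edges are independent and their probabilities depend only on the communities of their ends.

\subsection{Compression of graphs}
Choi and Szpankowski~\cite{CS} showed that the saving for the Erd\H{o}s--R\'enyi graph $\cG(n,p)$ is $\log n!-o(1)$ bits, provided that $p,1-p\gg n^{-1}\ln n$.
Han, Guo, Zhou, Han, Bai and Zhang~\cite{Han} introduced the partitioned structural entropy in order to treat the SBM.
Their main theorem concerns two blocks of size $n/2$, with inner probability $p$ as above and cross probability $q\gg n^{-1}\ln n$.
It identifies the saving as $2\log (n/2)!$, up to a polynomially small error, and includes an equipartition property.
Both papers also design compression algorithms, which we do not revisit.

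The difficulty in these theorems is to show that a random graph has almost no symmetry.
Both papers take this fact from Kim, Sudakov and Vu~\cite{KSV}.
Here it is proved from scratch, by the following observation.
If an automorphism moves a vertex $v$, then its action away from $v$ dictates all but one of the adjacencies of $v$, and those adjacencies are independent of the rest of the graph.
This leads to the following.
\begin{itemize}
\item We obtain a self-contained proof of both parts of the main theorem of~\cite{Han}.
\item For $p,1-p\gg n^{-1}\ln n$, the proof needs no condition on $q$, and the error is $O(n^{-\alpha})$ for every fixed $\alpha>0$.
\item The same proof handles a fixed number of blocks of linear size, with this condition on each inner probability. For unequal blocks it corrects the formula in~\cite[Theorem~5.1(i)]{Han}.
\end{itemize}

\subsection{Related works}
The asymmetry of random graphs goes back to Erd\H{o}s and R\'enyi~\cite{ER}, and its threshold to Wright~\cite{Wright}.
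Kim, Sudakov and Vu~\cite{KSV} prove a stronger, robust form of it with a concentration inequality.

The simplest earlier proof known to us in the required range is the classical first moment computation.
It is the perfectly correlated case of the argument of Cullina and Kiyavash~\cite[Section~5]{CK}, and a compact recent version is the first case of the proof of Lemma~2.3 of Zhao and Zhao~\cite{ZZ}.
It has four steps.
One splits the vertex pairs into the cycles of a given permutation, obtaining a factor $p^\ell+(1-p)^\ell$ for each cycle of length $\ell$.
A norm inequality reduces all lengths $\ell\ge2$ to $\ell=2$.
One counts the moved pairs in terms of the moved vertices, with a correction for transpositions.
Finally, one groups the permutations by the size of their support and sums a series.

We keep the classical idea of bounding the expected number of automorphisms, but need none of these four steps.
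All we use about a nonidentity permutation is that it moves some vertex.
The only probability estimate in the asymmetry argument is that $j$ independent Bernoulli$(p)$ bits match a prescribed string with probability at most $\max\{p,1-p\}^j$.
The price is a worse constant: on $m$ vertices our bound takes effect near $p=10\ln m/m$, and that of~\cite{CK} near $2\ln m/m$.
This makes no difference under the hypotheses of~\cite{Han}.

The link between automorphisms and isomorphic vertex-deleted subgraphs is familiar from graph reconstruction~\cite{HP}, but we know of no earlier use of the recursion~\eqref{eq:rec} below.
The passage from automorphisms to entropy by counting orbits is taken from~\cite{CS,Han}; see also~\cite{Paton}.

\section{Preliminaries}
\subsection{Structural entropy of unlabeled graphs}
All graphs are finite and simple.
We write $G[W]$ for the subgraph induced on $W$, $G-v$ for the graph with the vertex $v$ deleted, and $\Aut(G)$ for the automorphism group.
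The graph with no vertices has one automorphism.
Edge probabilities may depend on $n$, and $f\gg g$ means $f/g\to\infty$.
Put $h(t)=-t\log t-(1-t)\log(1-t)$.

\begin{defn}[Structural Entropy, \cite{CS}]
The \emph{structure} of a graph is its isomorphism class.
For a random graph $G$ with structure $S$, let $P(G)$ and $P(S)$ be the probabilities of the observed graph and of the observed structure.
The \emph{graph entropy} is $H_{\cG}=\bE[-\log P(G)]$, and the \emph{structural entropy} is $H_{\cS}=\bE[-\log P(S)]$.
\end{defn}

In $\cG(n,p)$, the pairs of an $n$-element set are edges independently with probability $p$.
For $p,1-p\gg n^{-1}\ln n$, the formula of~\cite{CS} reads $H_{\cS}=\binom n2h(p)-\log n!+O(n^{-\alpha}\log n)$ for some $\alpha>0$.
We do not use it; it is recovered as the case $r=1$ of Theorem~\ref{thm:r}.

\subsection{Stochastic Block Model -- The result}
\begin{defn}[Partitioned Structural Entropy, \cite{Han}]
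Given a partition $V=V_1\cup\dots\cup V_r$, let $\Pi$ be the group of permutations of $V$ that map every $V_i$ onto itself.
The \emph{partitioned structure} $S$ of a graph $G$ on $V$ is its orbit under $\Pi$.
For random $G$, the \emph{partitioned structural entropy} is $H_{\cS}=\bE[-\log P(S)]$.
\end{defn}

From now on $S$ and $H_{\cS}$ have this partitioned meaning.
For even $n$, the model $\cG(n,p,q)$ has two fixed blocks $V_1,V_2$ of size $n/2$.
Its edges are independent, with probability $p$ within a block and $q$ between the blocks.
The next statement contains~\cite[Theorem~2.6]{Han}, which also assumes $q\gg n^{-1}\ln n$ and has the error $O(n^{-\alpha}\log n)$ for some $\alpha>0$.

\begin{theorem}\label{thm:main}
Let $n\to\infty$ through even integers, let $p,1-p\gg n^{-1}\ln n$, and let $q\in[0,1]$ be arbitrary.
Let $S$ be the partitioned structure of $G\sim\cG(n,p,q)$.
\begin{enumerate}
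\item[(i)] For every fixed $\alpha>0$,
\[
H_{\cS}=2\binom{n/2}2h(p)+\frac{n^2}4h(q)-2\log\left(\frac n2\right)!+O(n^{-\alpha}).
\]
\item[(ii)] For every fixed $\varepsilon>0$ and all sufficiently large $n$,
\[
\Pr\left(\left|-\frac{\log P(S)}{\binom n2}-\frac{n-2}{2n-2}h(p)-\frac n{2n-2}h(q)+\frac{2\log(n/2)!}{\binom n2}\right|<3\varepsilon\right)>1-4\varepsilon.
\]
\end{enumerate}
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}
We begin with the bound on symmetry.
For a given $p\in[0,1]$, put $\rho=\max\{p,1-p\}$, and let $a_k$ be the expected number of automorphisms of $\cG(k,p)$.
The same $p$ is used for every $k\ge0$.
Clearly $1\le a_k\le k!$.

\begin{lemma}\label{lem:aut}
For every $k\ge2$,
\begin{equation}\label{eq:rec}
a_k\le 1+k^3\rho^{k-2}a_{k-2}.
\end{equation}
Consequently, if $m\ge3$ and $\delta:=m^5\rho^{m/2-2}<1$, then $a_m\le 1/(1-\delta)$.
\end{lemma}

\begin{proof}
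Let $G\sim\cG(k,p)$.
A nonidentity automorphism $\sigma$ moves some vertex $v$, so it maps $u\mapsto v\mapsto w$ for some $u,w\ne v$ (possibly $u=w$).
Fix one of the at most $k^3$ such triples, and condition on $F=G-v$.

An automorphism with $u\mapsto v\mapsto w$ restricts to an isomorphism $F-u\to F-w$, which determines it.
Any two such isomorphisms differ by an automorphism of $F-u$.
So $F$ determines a list of at most $|\Aut(F-u)|$ candidates for $\sigma$.
A candidate is an automorphism of $G$ only if
\[
\{v,\sigma(x)\}\in E(G)\iff\{u,x\}\in E(F)\qquad\text{for all }x\ne u,v.
\]
This prescribes the states of $k-2$ distinct pairs at $v$.
These are independent of each other and of $F$, so each candidate succeeds with conditional probability at most $\rho^{k-2}$.
Since $F-u\sim\cG(k-2,p)$, averaging over $F$ and summing over the triples gives~\eqref{eq:rec}.

Now choose $k\in\{0,\dots,m\}$ to maximize $m^ka_k$.
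Then $m^m\le m^ma_m\le m^ka_k\le m^{2k}$, so $a_m\le a_k$ and $k\ge m/2$; in particular $k\ge 2$.
Maximality also gives $a_{k-2}\le m^2a_k$.
Thus~\eqref{eq:rec} yields $a_k\le1+\delta a_k$, and $a_m\le a_k\le1/(1-\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $m=n/2$ and $N=\binom n2$, so that $|\Pi|=(m!)^2$.
Let $A(G)$ be the number of automorphisms of $G$ that lie in $\Pi$.
The orbit $S$ consists of $|\Pi|/A(G)$ equally likely graphs, so
\begin{equation}\label{eq:id}
-\log P(S)=-\log P(G)-\log|\Pi|+\log A(G).
\end{equation}
We estimate the two random terms on the right.

An automorphism in $\Pi$ is determined by its restrictions to the blocks, so\footnote{The count of labelings in~\cite[Section~3]{Han} treats the upper bound as an equality. It can be strict: for $V_1=\{1,2\}$, $V_2=\{3,4\}$ and the single edge $\{1,3\}$, we have $A(G)=1$ while the product is 4. The inequality is enough for the argument there as well.}
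\[
1\le A(G)\le|\Aut(G[V_1])|\,|\Aut(G[V_2])|.
\]
Each $G[V_i]$ has distribution $\cG(m,p)$.
As $\rho\ge1/2$ and $1-\rho\gg n^{-1}\ln n$, the quantity in Lemma~\ref{lem:aut} satisfies $\delta\le4m^5e^{-(1-\rho)m/2}=O(n^{-\alpha})$ for every fixed $\alpha>0$.
Concavity of the logarithm and the lemma give, for large $n$,
\begin{equation}\label{eq:A}
0\le\bE\log A(G)\le2\log a_m\le-2\log(1-\delta)=O(n^{-\alpha}).
\end{equation}

The variable $-\log P(G)$ is a sum of $N$ independent terms, one for each pair.
A pair of edge probability $t$ contributes mean $h(t)$ and second moment $t\log^2t+(1-t)\log^2(1-t)$.
The latter is at most 3, since the maximum of $t\log^2t$ on $[0,1]$, attained at $t=e^{-2}$, is less than $3/2$.
The sum therefore has variance at most $3N$, and
\begin{equation}\label{eq:G}
H_{\cG}=2\binom m2h(p)+m^2h(q),\qquad \bE\bigl|-\log P(G)-H_{\cG}\bigr|\le\sqrt{3N}.
\end{equation}

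Taking expectations in~\eqref{eq:id} now proves (i).
The expression inside the absolute value in (ii) is $Z/N$, where
\[
Z=-\log P(S)-H_{\cG}+\log|\Pi|=\bigl(-\log P(G)-H_{\cG}\bigr)+\log A(G).
\]
By~\eqref{eq:A} and~\eqref{eq:G}, $\bE|Z|=O(n)$.
Markov's inequality gives $\Pr(|Z|\ge3\varepsilon N)=O(1/(\varepsilon n))$, which is less than $4\varepsilon$ for large $n$.
\end{proof}

Lemma~\ref{lem:aut} also implies the result of~\cite{KSV} in the form quoted in~\cite[Lemma~3.1]{Han}.
Indeed, $\cG(m,p)$ has a nonidentity automorphism with probability at most $a_m-1$, and this is $O(m^{-\alpha})$ for every fixed $\alpha>0$ when $p,1-p\gg m^{-1}\ln m$.

\section{General SBM with $r$ blocks}
The number of blocks played no real part in the argument.
Fix $r\ge1$ and positive reals $x_1,\dots,x_r$ with sum 1, and let $n\to\infty$ through values for which all $n_i=x_in$ are integers.
Take blocks $V_i$ of size $n_i$ and a symmetric matrix $(p_{ij})$ with entries in $[0,1]$.
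Let each pair with ends in $V_i$ and $V_j$ be an edge of $G$ independently with probability $p_{ij}$.
Then
\[
H_{\cG}=\sum_{i}\binom{n_i}2h(p_{ii})+\sum_{i<j}n_in_jh(p_{ij}).
\]

\begin{theorem}\label{thm:r}
In this model, suppose that $p_{ii},1-p_{ii}\gg n^{-1}\ln n$ for every $i$.
\begin{enumerate}
\item[(i)] For every fixed $\alpha>0$,
\[
H_{\cS}=H_{\cG}-\sum_{i=1}^r\log n_i!+O(n^{-\alpha}).
\]
\item[(ii)] For every fixed $\varepsilon>0$,
\[
\Pr\left(\left|-\log P(S)-H_{\cG}+\sum_{i=1}^r\log n_i!\right|\ge\varepsilon\binom n2\right)=O\left(\frac1{\varepsilon n}\right).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Identity~\eqref{eq:id} holds with $|\Pi|=\prod_in_i!$, and $1\le A(G)\le\prod_i|\Aut(G[V_i])|$.
Applying Lemma~\ref{lem:aut} with $m=n_i$ and $p=p_{ii}$ to each of the $r$ blocks gives $\bE\log A(G)=O(n^{-\alpha})$, as in~\eqref{eq:A}.
Taking expectations in~\eqref{eq:id} proves (i).
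The inequality in~\eqref{eq:G} holds for arbitrary edge probabilities, so again $\bE|Z|=O(n)$, and Markov's inequality proves (ii).
\end{proof}

Theorem~5.1 of~\cite{Han} treats the case $p_{ii}=p$ and $p_{ij}=q$ for $i\ne j$, and has $r\log(n/r)!$ in place of $\sum_i\log n_i!$.
The two expressions agree for equal blocks.
In general, Stirling's formula gives
\[
\sum_{i=1}^r\log n_i!-r\log\left(\frac nr\right)!=n\left(\log r+\sum_{i=1}^rx_i\log x_i\right)+O(\log n),
\]
and the coefficient of $n$ is positive unless every $x_i$ equals $1/r$.
For unequal blocks, part (i) of that theorem must therefore be replaced by Theorem~\ref{thm:r}(i).
Its part (ii) holds as stated, because shifting $Z$ by $O(n)$ preserves the bound $\bE|Z|=O(n)$.

\section{Conclusion}
For a fixed number of blocks of linear size, with $p_{ii},1-p_{ii}\gg n^{-1}\ln n$, both the entropy formula and the equipartition property follow from the orbit identity~\eqref{eq:id}.
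The only term of that identity that is hard to control counts automorphisms.
The recursion~\eqref{eq:rec} controls it by exposing the neighborhood of a single vertex, so no external asymmetry theorem is needed.

\end{document}
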